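# A Short Proof of the Embedding Error Bound for TSP-Based Token Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model running under homomorphic encryption selects its next token with an inexact one-hot vector, so it feeds back a mixture of embeddings. Rho, Seo, Sung, Min, and Ryu bound the expected cosine error of this mixture by the distances between consecutive tokens. In this work, we give a short proof of their theorem with the same constants. One Euclidean estimate covers both versions of their sampler and improves the order of the main term. The proof needs no conditional expectation, and so avoids an invalid step in the original argument.

## 1 Introduction

Under the CKKS encryption scheme, a server cannot look up the embedding of a sampled token, because the index is encrypted. It multiplies the embedding matrix by an approximate one-hot vector instead, and some weight leaks to other tokens. Rho et al. (2025) limit the damage by ordering the vocabulary with a heuristic for the traveling salesman problem (TSP). Their main theorem, Theorem 6, supports this choice with a bound of the form

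$$\mathbb E_r[\Delta]\le(1-p_b)\,cD+2p_b. \tag{1}$$

Here $\Delta$ is the cosine error, $c$ bounds the relative weight leaked to one token, and $D$ is a weighted sum of distances between consecutive tokens. The number $p_b$ is the probability that the random draw is *bad*, meaning too close to a decision threshold.

However, their proof takes the sampled token to keep its law $p$ after conditioning on a good draw. If the threshold margin is $\delta$, the conditional probability of token $k$ is in fact $\max\{p_k-2\delta,0\}/(1-p_b)$. With this corrected, their argument gives $cD+2p_b$, which is weaker than (1).

**Contributions.** We bound the cosine error by a squared Euclidean distance and apply Cauchy–Schwarz. This replaces the separate upper and lower estimates of normalized weights in the original proof, and it gains a factor of at least two. The gain makes conditioning unnecessary, and the resulting half-page argument gives

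$$\mathbb E_r[\Delta]\le \min\{\tfrac12,\,4Rc\}\,cD+2p_b,$$

where $R$ is the radius of the leakage (Section 2). This implies (1) when $p_b\le\frac12$. For larger $p_b$ the right side of (1) exceeds 1, the error of an orthogonal vector. A brief count of coefficients covers that range too (Section 3). The count relies on the sampler being a polynomial, and Appendix A shows that (1) can fail without this property.

### 1.1 Prior work

**Sampling under encryption.** The sampler and the theorem are due to Rho et al. (2025), and we know of no other proof. We keep two elementary steps of theirs and prove both again: the coordinate bounds (4), and the estimate of a chord by the steps along a path. More recently, Ye and Wang (2026) analyze an encrypted top-$p$ sampler, and Zhong et al. (2026) avoid mixed embeddings by moving token selection to the client.

**Orderings and paths.** Sato (2022) used a closed TSP tour to order word embeddings. Applying Cauchy–Schwarz along paths and then comparing the load on each edge is the method of Diaconis and Stroock (1991) and Diaconis and Saloff-Coste (1993). The inequality $1-\cos\theta\le\sin^2\theta$ for acute angles is standard. Our proofs invoke no result from these papers.

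### 1.2 Preliminaries

**The sampler.** Let $p$ be a probability vector on the tokens $0,\dots,n-1$, and put $s_j=p_0+\dots+p_j$ and $s_{-1}=0$. For $r$ uniform on $[0,1)$, let $i(r)$ be the token $i$ with $s_{i-1}\le r<s_i$. The two outputs analyzed by Rho et al. are

$$\tilde I_j=\widetilde H(s_j-r)\bigl(1-\widetilde H(s_{j-1}-r)\bigr),\qquad \tilde I'_j=\mathrm{PP}(\tilde I_j),\qquad \mathrm{PP}(y)=3y^2-2y^3.$$

In their Algorithm 1, $\widetilde H$ is a nonconstant polynomial approximating the Heaviside function. We need only the following part of their assumptions.

**Assumption 1.** *For fixed $0<\varepsilon<1$ and $\delta>0$, the function $\widetilde H:[-1,1]\to[0,1]$ is at most $\varepsilon$ on $[-1,-\delta]$ and at least $1-\varepsilon$ on $[\delta,1]$.*

The *good event* is $\mathcal G=\{r: s_{i(r)-1}+\delta\le r<s_{i(r)}-\delta\}$, and $p_b=\mathbb P(\mathcal G^c)$.

**Embeddings.** The embedding matrix $W$ has nonzero rows $W_j$, and $u_j=W_j/\|W_j\|$. The cosine distance $d_{\cos}\in[0,2]$ is one minus the cosine of the angle, with $d_{\cos}(0,\cdot)=1$. The cost of the edge from $a$ to $a+1$ is

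$$\ell_a=d_{\cos}(u_a,u_{a+1})=\tfrac12\|u_{a+1}-u_a\|^2.$$

For an integer $R\ge1$, define

$$\kappa_R=\max_k\max_{|t|\le R}\frac{\|W_{k+t}\|}{\|W_k\|},\qquad D_k=\sum_{m=1}^R m\sum_{t=-m}^{m-1}\ell_{k+t},\qquad D=\sum_{k=0}^{n-1}p_kD_k.$$

Thus $D$ is the quantity $D_R^{(p)}$ of Rho et al. They do not say how to read subscripts of $W$ outside $0,\dots,n-1$. We read them modulo $n$, as on a closed tour. Only Section 3 uses this choice. Section 2 also holds if out-of-range terms are dropped or given any nonnegative values.

## 2 The mixed embedding stays close to its target

In this section, we state the theorem and prove the estimate on which it rests. To treat both outputs at once, let $(x,c)$ be either of the pairs

$$\Bigl(\tilde I,\ \frac{\varepsilon\kappa_R}{(1-\varepsilon)^2}\Bigr),\qquad \Bigl(\tilde I',\ \frac{3\varepsilon^2\kappa_R}{1-3(2\varepsilon-\varepsilon^2)^2}\Bigr),$$

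and write $\Delta=d_{\cos}(x^\top W,u_{i(r)})$. The hypotheses of Rho et al. then read

$$x_j=0\ \text{ whenever }|j-i(r)|>R,\qquad\text{and}\qquad 0<2Rc\le1. \tag{2}$$

**Theorem 2 (Theorem 6 of Rho et al.).** *Let $\widetilde H$ be a nonconstant polynomial satisfying Assumption 1, and suppose (2) holds. Then $\mathbb E_r[\Delta]\le(1-p_b)\,cD+2p_b$.*

### 2.1 A Euclidean estimate controls each good draw

Let $\ell[i,j]$ be the sum of $\ell_a$ over $\min(i,j)\le a<\max(i,j)$, and put

$$L_i=\sum_{\substack{0\le j<n\\|j-i|\le R}}|j-i|\,\ell[i,j],\qquad \lambda=\min\{\tfrac12,\,4Rc\}. \tag{3}$$

**Lemma 3.** *Under Assumption 1 and (2), we have $\Delta\le\lambda cL_{i(r)}$ for every $r\in\mathcal G$.*

*Proof.* Write $i=i(r)$. On $\mathcal G$, the value $\widetilde H(s_j-r)$ is at most $\varepsilon$ for $j<i$ and at least $1-\varepsilon$ for $j\ge i$. On $[0,1]$ we have $0\le\mathrm{PP}(y)\le3y^2$ and $\mathrm{PP}(y)=1-\mathrm{PP}(1-y)$. Hence, for $j\ne i$,

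$$\tilde I_i\ge(1-\varepsilon)^2,\quad 0\le\tilde I_j\le\varepsilon,\qquad \tilde I'_i\ge1-3(2\varepsilon-\varepsilon^2)^2,\quad 0\le\tilde I'_j\le3\varepsilon^2. \tag{4}$$

By (2) and (4), the ratios $\alpha_j=x_j\|W_j\|/(x_i\|W_i\|)$ for $j\neq i$ lie in $[0,c]$, and their sum $\sigma$ is at most $2Rc\le1$. The vector $x^\top W$ is a positive multiple of

$$v=\frac{u_i+\sum_{j\ne i}\alpha_ju_j}{1+\sigma}.$$

Since $\sigma\le1$, the angle $\theta$ between $v$ and $u_i$ is at most $\pi/2$. The distance from $u_i$ to the line spanned by $v$ is $\sin\theta$, so $\Delta=1-\cos\theta\le\sin^2\theta\le\|v-u_i\|^2$. (If $v=0$, both ends equal 1.) Therefore

$$\Delta\le\frac{\bigl\|\sum_{j\ne i}\alpha_j(u_j-u_i)\bigr\|^2}{(1+\sigma)^2}\le\frac{\sigma}{(1+\sigma)^2}\sum_{j\ne i}\alpha_j\|u_j-u_i\|^2\le\frac{2\sigma}{(1+\sigma)^2}\,cL_i.$$

The second inequality is Cauchy–Schwarz. The third uses $\|u_j-u_i\|^2\le2|j-i|\,\ell[i,j]$, which is Cauchy–Schwarz for the $|j-i|$ steps from $u_i$ to $u_j$. Finally, $2\sigma/(1+\sigma)^2\le\min\{\frac12,2\sigma\}\le\lambda$. ∎

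### 2.2 Averaging requires no conditioning

**Theorem 4.** *Let $\widetilde H$ be any measurable function satisfying Assumption 1, and suppose (2) holds. Then*

$$\mathbb E_r[\Delta]\le\lambda cD+2p_b.$$

*In particular, (1) holds whenever $p_b\le1-\lambda$, and hence whenever $p_b\le\frac12$.*

For fixed $R$ and $W$, the first term is $O(\varepsilon^2)$ without post-processing and $O(\varepsilon^4)$ with it. The corresponding orders in (1) are $\varepsilon$ and $\varepsilon^2$.

*Proof.* The tokens $i\pm m$ together contribute at most $m\sum_{t=-m}^{m-1}\ell_{i+t}$ to $L_i$, so $L_i\le D_i$. By Lemma 3, every $r$ satisfies $\Delta\le\lambda cD_{i(r)}+2\cdot\mathbf 1_{\mathcal G^c}(r)$. Take expectations, using that $i(r)$ has law $p$. ∎

## 3 A polynomial sampler satisfies the bound for every $p_b$

In this section, we finish the proof of Theorem 2. The argument works for all $p_b$, but it is needed only when $p_b>1-\lambda\ge\frac12$.

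*Proof of Theorem 2.* Each $x_j$ is a nonconstant polynomial in $r$. So for all but finitely many $r$, no coordinate of $x$ vanishes. By (2), every token $k$ with $p_k>0$ therefore satisfies

$$k\le R\qquad\text{and}\qquad n-1-k\le R. \tag{5}$$

We claim that $L_i\le2D_k$ whenever $i$ and $k$ both satisfy (5). Given the claim, Lemma 3 yields $\Delta\le cD_k$ on $\mathcal G$ for every $k$ with $p_k>0$. Averaging over $k$ gives $\Delta\le cD$ on $\mathcal G$. Since $\Delta\le2$ elsewhere, the theorem follows.

To prove the claim, reverse the token order if necessary so that $i\le k$. Put $w(t)=\sum_{t\le m\le R}m$, so that

$$D_k=\sum_{t\ge1}w(t)\,(\ell_{k-t}+\ell_{k+t-1}).$$

We compare the coefficients of $\ell_a$ for $0\le a\le n-2$, using (5) in each case.

- If $a<i$, the coefficient in $L_i$ is $\sum_{j=0}^a(i-j)\le\sum_{j=0}^a(k-j)\le w(k-a)$.
- If $a\ge k$, it is $\sum_{j=a+1}^{n-1}(j-i)\le w(a+1-i)\le w(a+1-k)$.
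- If $i\le a<k$, it is at most $w(1)$. In $D_k$, this edge occurs to the left of $k$ at $t=k-a$, and to the right at $t'=n+1-t$. Since $2t+t'\le n+1+k-i\le2R+2$, the number $\tau=\min\{t,t'\}$ is at most $(2R+2)/3$. Hence $w(1)-w(\tau)\le\tau(\tau-1)/2\le\frac49w(1)$, so $w(1)\le2w(\tau)$.

In every case, the coefficient in $L_i$ is at most twice that in $D_k$. ∎

## 4 Conclusion

We derived the embedding error bound of Rho et al., with and without post-processing, from one Euclidean estimate. Condition (5) shows that exact compact support forces $R$ to be large for a polynomial sampler. Theorem 4 is therefore the more useful form, since it also applies to approximations that saturate at 0 and 1, for which $R$ can be small.

We have not settled one variant: (1) for a polynomial sampler with $p_b>1-\lambda$, when the out-of-range terms of $D$ are dropped instead of read cyclically.

## Appendix A. Assumption 1 alone does not give the factor $1-p_b$

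The original proof of (1) uses nothing about $\widetilde H$ beyond Assumption 1 and the symmetry $\widetilde H(y)=1-\widetilde H(-y)$, which is misprinted there with $1-y$ in place of $-y$. We show that no proof of that kind can cover every $p_b$. This appendix is not needed for the results above.

**Proposition 5.** *There are $p$, $W$, and a step function $\widetilde H$ satisfying Assumption 1 and this symmetry, such that (2) holds for $x=\tilde I$ and $R=5$, but (1) fails.*

*Proof.* Let $N$ be large and $Z=17N+N^2$. Measure token masses, $r$, $\delta$, and the argument of $\widetilde H$ in units of $1/Z$. The token masses are $N$ copies of the block $(0,0,0,0,9,0,0,0,0,8)$, followed by $N^2$ ones. Take $\delta=4$ and

$$\widetilde H=0\ \text{ on }(0,4),\qquad \widetilde H=1-\varepsilon\ \text{ on }[4,5),\qquad \widetilde H=1\ \text{ on }[5,Z],$$

extended by symmetry. Then $\tilde I_j=\widetilde H(s_j-r)\widetilde H(r-s_{j-1})$. Any five consecutive tokens have total mass at least 5, so the support condition holds with $R=5$. The good event consists of the middle unit of each token of mass 9, so $1-p_b=N/Z$.

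Let $u$ and $z$ be unit vectors in the plane, and let $\varepsilon$ be small enough that $\kappa=(1-\varepsilon)^2/(10\varepsilon)\ge1$. Give the tokens of mass 9 the row $u$, and those of mass 0 or 8 the row $\kappa z$. Give the tokens of mass 1 unit rows, each rotated counterclockwise by $\pi/8$ from the previous one. Then $\kappa_R=\kappa$ and $c=1/10$, so (2) holds. The tokens of mass 1 carry almost all the probability and every $D_k$ is at most 220, so

$$cD\longrightarrow11\bigl(1-\cos\tfrac\pi8\bigr)<0.85\qquad(N\to\infty).$$

Set aside the first token of mass 9, the last token of mass 8, and the first and last five tokens of mass 1. Their total mass is 27. Almost every other draw falls into one of four cases.

1. *A good draw.* The sampled token has weight $(1-\varepsilon)^2$. Its eight nearest neighbors have weight $\varepsilon(1-\varepsilon)$, and the next two have weight $\varepsilon$. The output is a positive multiple of $u+(1-0.8\varepsilon)z$, and the target is $u$.
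2. *A bad draw in a token of mass 9.* That token has weight 0, and the nearer token of mass 8 has weight 1. The output is a positive multiple of $z$, and the target is $u$.
3. *A draw in a token of mass 8.* That token has weight 0, and the nearer token of mass 9 has weight 1. At most four tokens of mass 0 have nonzero weight, each at most $\varepsilon$. The output is $\alpha u+\beta z$ with $\alpha\ge1$ and $0\le\beta\le0.4$, and the target is $z$.
4. *A draw in a token $i$ of mass 1.* The only nonzero weights are $1-\varepsilon$ at $i\pm4$ and $\varepsilon$ at $i\pm5$. The output is $2\varepsilon\cos(5\pi/8)\,u_i$, so $\Delta=2$.

Choose $z\ne-u$ close to $-u$, and then $\varepsilon$ small, both independently of $N$. This makes $\Delta\ge0.995$ in case 1 and $\Delta\ge1.995$ in cases 2 and 3. Hence

$$Z\,\mathbb E_r[2-\Delta]\le1.005N+0.005\cdot16N+54=1.085N+54.$$

But (1) is equivalent to $Z\,\mathbb E_r[2-\Delta]\ge N(2-cD)$, and the right side exceeds $1.15N$ for large $N$. So (1) fails for large $N$. ∎

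## Appendix B. The other two theorems of Rho et al.

**The one-hot error is positive (their Theorem 1).** Suppose that the coordinates of $x$ are polynomials in $r$, and that $0<p_k<1$ for some $k$. The latter condition is necessary, since a constant output is exact for a point mass. Let $\mathbf e_i$ denote the one-hot vector of token $i$. If $\mathbb E_r\|x-\mathbf e_{i(r)}\|_\infty=0$, then the polynomial $x_k$ equals 1 at infinitely many points and 0 at infinitely many others. This is impossible, so the expected error is positive.

**The one-hot error is small (their Theorem 5).** The following is their argument in condensed form. Suppose that $k_{\mathrm{eff}}$ tokens carry mass at least $1-\varepsilon_{\mathrm{tail}}$. Then

$$p_b=\sum_k\min\{p_k,2\delta\}\le2k_{\mathrm{eff}}\delta+\varepsilon_{\mathrm{tail}}.$$

The bounds (4) use only Assumption 1. They show that on $\mathcal G$ the sup-norm errors of $\tilde I$ and $\tilde I'$ are at most $2\varepsilon$ and $12\varepsilon^2$. Both errors are at most 1 elsewhere. Their expectations are therefore at most $2\varepsilon+2k_{\mathrm{eff}}\delta+\varepsilon_{\mathrm{tail}}$ and $12\varepsilon^2+2k_{\mathrm{eff}}\delta+\varepsilon_{\mathrm{tail}}$, respectively.
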